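# An adaptive-update kernel based interior-point method for linear optimization with doubly logarithmic dependence on the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bounds for Cho's kernel based interior-point method (IPM) for linear optimization (LO) grow at least like $\sqrt n\log\frac n\epsilon$. We keep the kernel function and the search direction, and choose the barrier update and the step size adaptively. For fixed kernel parameters and a starting point close to the central path, the number of iterations is $O(\sqrt n\log\frac n\epsilon)$ and is also
$$O\Big(n\sqrt{m(n-m)}\,\log(n\kappa^*)+m(n-m)\log\big(1+\log\tfrac n\epsilon\big)\Big),$$
where $\kappa^*$ is the optimal circuit imbalance of the $m\times n$ constraint matrix. If two trust-region subproblems are also solved in each outer iteration, the second term disappears and an exact solution is found. The first term is $O(n^2\log(n\kappa^*))$, whereas the smallest exponent of $n$ known to us in a bound of this type is $2.5$.

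## 1. Introduction

We consider the LO problem
$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1.1}$$
with $A\in\mathbb R^{m\times n}$ of rank $m$, $1\le m<n$, together with its dual
$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.2}$$

Kernel based IPMs originate in the work of Peng et al. ([14]) and Bai et al. ([3]). Cho ([5]) introduced a kernel function with parameters $p\ge e$ and $q\ge1$. The resulting bounds are $O((\log p)^{5/2}\sqrt n\log n\log\frac n\epsilon)$ for large updates and $O(q^{3/2}(\log p)^3\sqrt n\log\frac n\epsilon)$ for small updates. Ai and Zhang ([1]) reached $O(\sqrt n\log\frac n\epsilon)$ in a wide neighborhood. Lee and Sidford ([10]) replaced $n$ by the rank, up to logarithms. Jiang et al. ([8]) need only $O(\log\frac n\epsilon)$ iterations, each of which solves a nonlinear equation. All these bounds are linear in $\log\frac1\epsilon$.

Other bounds trade the dependence on $\epsilon$ for a condition number of $A$. Let $\kappa(A)\ge1$ be the largest absolute value of an entry of $A_B^{-1}A$, over all bases $B$. Let $\kappa^*$ be the infimum of $\kappa(A\Lambda)$ over positive diagonal matrices $\Lambda$. For example, $\kappa^*=1$ if $A$ is totally unimodular. The condition numbers $\bar\chi$ and $\bar\chi^*$ used in the papers below agree with $\kappa(A)$ and $\kappa^*$ up to a factor $n$ ([6]).

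Vavasis and Ye ([17]) found an exact solution in $O(n^{3.5}\log(n\kappa(A)))$ iterations. Monteiro and Tsuchiya ([12]) proved the bound $O(n^{3.5}\log(n\kappa^*)+n^2\log\log\frac n\epsilon)$ for the predictor-corrector method of [11]. Lan et al. ([9]) removed the last term with trust-region steps. Dadush et al. ([6]) obtained $O(n^{2.5}\log n\log(n\kappa^*))$, and the analysis of Allamigeon et al. ([2]) leads to the same exponent $2.5$.

In this paper we improve the iteration bound of [5, Theorem 4.13] in its dependence on $\epsilon$, and we lower this exponent to $2$. Put
$$\beta:=q\log p,\qquad T:=\log\tfrac n\epsilon,\qquad M:=m(n-m).$$
Started close to the central path, our adaptive version of Cho's algorithm needs
$$O\Big(\sqrt\beta\,\min\big\{\sqrt n\,T,\ n\sqrt{\ell T},\ n\sqrt M\,\ell\big\}+M\log\big(1+\tfrac T{M\ell}\big)\Big)\tag{1.3}$$
iterations, where $\ell=\Theta(\log(\beta n\kappa^*))$. The algorithm is invariant under column scaling and does not need to know $\kappa^*$.

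For fixed $p$ and $q$, the bound (1.3) is always $O(\sqrt n\,T)$, and it is of smaller order when $T/(n\ell)\to\infty$. It is $O(n^2\log(n\kappa^*))$ whenever $T$ is polynomial in $n\kappa^*$. With the trust-region steps of [9] we obtain an exact solution in $O(n\sqrt M\log(n\kappa^*))$ iterations. The same quantity bounds the curvature integral of Sonnevend et al. ([16]), for which [13] gives $O(n^{3.5}\log(n\kappa^*))$.

Our rule for the barrier update follows [11]. Comparing the coordinates of the central path with those of an optimal solution is the idea behind the crossover events of [17] and the straight line complexity bounds of [2]. The new ingredients are Lemmas 4.3–4.5. They show that the cost of a barrier update is governed by the square root of the number of *active* indices, rather than by $\sqrt n$, and that each index is rarely active.

Section 2 states the algorithm, and Section 3 studies one step along the kernel direction. Section 4 contains the complexity results, and Section 5 lists some open questions.

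Products, quotients and functions of vectors are taken componentwise. The vector of ones is $\mathbf e$, the Euclidean norm is $\|\cdot\|$, and $A_j$ is the $j$th column of $A$. Arithmetic is exact, and the constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

## 2. Preliminaries

We assume that (1.1) and (1.2) have a strictly feasible point. Then for each $\mu>0$ there is a unique strictly feasible point $(x(\mu),y(\mu),s(\mu))$ with $x(\mu)s(\mu)=\mu\mathbf e$, called the $\mu$-center. It depends smoothly on $\mu$ ([15]).

The kernel function of [5] is
$$\psi(t)=\frac{(\log p)(t^2-1)}2+\frac{p^{q(1/t-1)}-1}q,\qquad t>0.$$
For a strictly feasible $(x,y,s)$ and $\mu>0$ we write
$$v:=\sqrt{xs/\mu},\qquad z:=v^2-\mathbf e,\qquad \Psi(v):=\sum_i\psi(v_i).$$
As in [5], the search direction solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2.1}$$

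Let $d:=\sqrt{x/s}$ and $D:=\operatorname{diag}(d)$. Let $P$ be the orthogonal projection onto the null space of $AD$, and let $Q:=I-P$. We define
$$u:=Pv,\qquad w:=Qv,\qquad \sigma:=\|uw\|.\tag{2.2}$$
Thus $u+w=v$, $u^Tw=0$ and $\sigma\le\|v\|^2/2$. Computing $\sigma$ requires one more right-hand side for the matrix of (2.1).

Put $h(\lambda):=\lambda^{3/2}e^{\beta(\sqrt\lambda-1)}$. The parameters of the algorithm are
$$\rho:=\frac1{100\beta},\qquad \tau:=\frac{\psi''(1)\rho^2}{200},\qquad \alpha(0):=\frac2{\psi''(1)},\qquad \alpha(\theta):=\frac{\theta}{(\log p)(1-h(1-\theta))}\quad(0<\theta<1).$$

**Adaptive Primal-Dual Algorithm for LO**

```
Input: p ≥ e, q ≥ 1, an accuracy parameter 0 < ε ≤ 1;
       a strictly feasible (x,y,s) and μ := 1 with Ψ(v) ≤ τ.
while nμ ≥ ε do
    compute σ from (2.2);
    θ := the largest number in (0, 1 − ε/(2nμ)] with θ²σ ≤ ρ(1−θ);
    μ := (1−θ)μ;
    solve (2.1);  (x,y,s) := (x,y,s) + α(θ)(Δx,Δy,Δs);
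    while Ψ(v) > τ do
        solve (2.1);  (x,y,s) := (x,y,s) + α(0)(Δx,Δy,Δs);
    end
end
```

A pass through the main loop is an *outer iteration*, and a step along (2.1) is an *inner iteration*.

**Remark 2.1.** In [5] the starting point only satisfies $\Psi(v)\le\tau_0$ for a threshold $\tau_0\ge1$. By [5, Lemmas 4.4, 4.8 and 4.9], as long as $\Psi(v)>\tau$, the default step of [5] decreases $\Psi$ by at least a positive constant depending only on $p$ and $q$. Hence such a point is brought to our threshold in a number of steps depending only on $\tau_0$, $p$ and $q$.

## 3. The kernel function

Differentiation gives
$$\psi'(t)=(\log p)\,t\,\big(1-h(t^{-2})\big),\qquad h'(\lambda)=\tfrac12\sqrt\lambda\,(3+\beta\sqrt\lambda)\,e^{\beta(\sqrt\lambda-1)},\qquad\psi''(1)=2(\log p)h'(1).$$
Since $\beta\ge1$, we have
$$0<\frac{\lambda h''(\lambda)}{h'(\lambda)}\le1+\frac{\beta\sqrt\lambda}2\le2\beta,\qquad0<\lambda\le4.\tag{3.1}$$

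**Lemma 3.1.** *Let $0\le\theta<1$ and $\lambda=1-\theta$. Let $z$ be a number with $|z|\le\frac1{10\beta}$, and let $v=\sqrt{1+z}$. Then*
$$-\alpha(\theta)\sqrt\lambda\,\psi'(v/\sqrt\lambda)=-\theta v-\lambda\gamma z/v$$
*for some $0<\gamma\le\frac54$. If $\theta=0$, then $|\gamma-1|\le\frac52\beta|z|$.*

*Proof:* The left side equals
$$-\theta v+\alpha(\theta)(\log p)\,v\,\big(h(\lambda/v^2)-h(\lambda)\big).$$
The mean value theorem gives the identity with $\gamma=\alpha(\theta)(\log p)h'(\lambda')$, for some $\lambda'$ between $\lambda$ and $\lambda/v^2$. Since $h$ is convex and $h(1)=1$, we have $\alpha(\theta)(\log p)h'(\lambda)\le1$, with equality for $\theta=0$. Finally, $|\log(\lambda'/\lambda)|\le1.1|z|$, so (3.1) gives
$$|h'(\lambda')/h'(\lambda)-1|\le e^{2.2\beta|z|}-1\le\tfrac52\beta|z|\le\tfrac14.\qquad\square$$

**Lemma 3.2.** *If $\Psi(v)\le\tau$, then $\|z\|\le\rho/4$. If $\|z\|\le0.16\rho$, then $\Psi(v)\le\tau$.*

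*Proof:* Apply Lemma 3.1 with $\theta=0$. For a number $z$ with $|z|\le\rho$, the derivative of $\psi(\sqrt{1+z})$ is $\psi''(1)\gamma z/(4(1+z))$, and $0.9\le\gamma/(1+z)\le1.1$. Hence
$$0.9\,\psi''(1)z^2/8\le\psi(\sqrt{1+z})\le1.1\,\psi''(1)z^2/8,\qquad|z|\le\rho.$$
As $\psi$ is monotone on each side of $1$, the inequality $\psi(v_i)\le\tau$ forces $|z_i|\le\rho$. Both claims follow by summing over $i$. $\square$

**Lemma 3.3.** *Let $(x,y,s)$ be strictly feasible with $\|z\|\le\frac1{10\beta}$, and let $\theta\in[0,1)$ satisfy $\theta^2\sigma\le\rho(1-\theta)$. Replace $\mu$ by $(1-\theta)\mu$ and take a step of size $\alpha(\theta)$ along (2.1). Then the new point is strictly feasible, and its vector $z_+$ satisfies*

(i) $\|z_+\|\le\rho+4\|z\|$;

(ii) $\|z_+\|\le4\beta\|z\|^2$ *if* $\theta=0$.

*Proof:* Let $\lambda=1-\theta$, and let $v,z,u,w$ refer to the old value of $\mu$. Put $d_x:=\alpha(\theta)v\Delta x/x$ and $d_s:=\alpha(\theta)v\Delta s/s$. Then $Pd_x=d_x$ and $Qd_s=d_s$. By (2.1) and Lemma 3.1,
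$$d_x+d_s=-\theta v+\zeta,\qquad\zeta:=-\lambda\gamma z/v,\qquad\|\zeta\|\le\tfrac43\lambda\|z\|,$$
where $\gamma$ is now a vector. The new point is $x(v+d_x)/v$, $s(v+d_s)/v$. Therefore
$$z_+=(\mathbf e-\gamma)z+\frac{d_xd_s}\lambda,\qquad d_xd_s=\theta^2uw-\theta(u\,Q\zeta+w\,P\zeta)+(P\zeta)(Q\zeta).$$
The last product has norm at most $\|\zeta\|^2/2\le\lambda\|z\|^2$. For $\theta=0$ this gives $\|z_+\|\le(\frac52\beta+1)\|z\|^2$, which proves (ii).

From $u_i+w_i=v_i$ we get $\max\{|u_i|,|w_i|\}\le v_i+\sqrt\sigma$. Since $\theta\sqrt\sigma\le0.1$, it follows that $\theta\max\{|u_i|,|w_i|\}\le1.15$. So the middle term of $d_xd_s$ has norm at most $1.15\sqrt2\,\|\zeta\|\le2.2\lambda\|z\|$. Thus
$$\|z_+\|\le\|z\|+\rho+2.2\|z\|+\|z\|^2,$$
which proves (i).

The vectors $v+d_x$ and $v+d_s$ have the positive product $\lambda(\mathbf e+z_+)$ and the positive sum $(2-\theta)v+\zeta$. Hence both are positive. $\square$

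**Lemma 3.4.** *The algorithm is well defined. Every outer iteration starts with $\|z\|\le\rho/4$ and contains at most two inner iterations.*

*Proof:* An outer iteration starts with $\Psi(v)\le\tau$, so $\|z\|\le\rho/4$. By Lemma 3.3, its first step gives $\|z\|\le2\rho$. A second step, if needed, gives $\|z\|\le16\beta\rho^2=0.16\rho$, and then $\Psi(v)\le\tau$ by Lemma 3.2. $\square$

## 4. Complexity analysis

We first bound $\sigma$ in terms of a fixed optimal solution, and then count the outer iterations.

Replacing $(A,c,x,s)$ by $(A\Lambda,\Lambda c,\Lambda^{-1}x,\Lambda s)$ changes neither $v$ nor $AD$, and the algorithm commutes with this scaling. So we may assume that $\kappa:=\kappa(A)\le2\kappa^*$. We put
$$\ell:=\log(60n^4\kappa/\rho).$$
Then $\ell=\Theta(\log(\beta n\kappa^*))$ and $\ell\ge\max\{11,\log(3n)\}$.

From now on $t:=\log(1/\mu)$. Let $\mathcal N(t)$ be the set of strictly feasible pairs $(x,s)$ with $\|xs/\mu-\mathbf e\|_\infty\le0.1$. Fix an optimal pair $(x^*,s^*)$ given by an optimal basis, and define
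$$\mathcal X:=\{\log x_j^*:x_j^*>0\},\qquad\mathcal S:=\{\log s_j^*:s_j^*>0\},\qquad\mathcal T:=\{-a-a':a\in\mathcal X,\ a'\in\mathcal S\}.$$
Then $|\mathcal X|\le m$, $|\mathcal S|\le n-m$ and $|\mathcal T|\le M$. The distance to the empty set is $\infty$.

The next two lemmas are known (see [17] and [4, 6]). We include their short proofs.

**Lemma 4.1.** *Let $(x,s)\in\mathcal N(t)$. If $(x',s')$ is optimal, or lies in $\mathcal N(t')$ for some $t'\ge t$, then $x'\le3nx$ and $s'\le3ns$.*

*Proof:* Since $(x-x')^T(s-s')=0$, we have $s^Tx'+x^Ts'=x^Ts+x'^Ts'\le2.2n\mu$. All terms on the left are nonnegative. Divide the $i$th terms by $x_is_i\ge0.9\mu$. $\square$

**Lemma 4.2.** *For all $i$ and $j$, both $|P_{ij}|$ and $|Q_{ij}|$ are at most $\kappa\min\{d_i/d_j,\ d_j/d_i\}$.*

*Proof:* For $i=j$ the entries lie in $[0,1]$. Let $i\ne j$ and $G:=AD^2A^T$. Let $A'$ be $A$ with column $A_i$ replaced by $A_i+\eta A_j$. Then
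$$\det(A'D^2A^T)=\det(G+\eta d_i^2A_jA_i^T)=(\det G)\big(1+\eta\,(d_i/d_j)Q_{ij}\big).$$
Expand the left side by the Cauchy–Binet formula, use Cramer's rule, and compare the coefficients of $\eta$. This gives
$$(d_i/d_j)Q_{ij}=\sum_{B\ni i}\pi_B\,(A_B^{-1}A_j)_i,\qquad\pi_B:=\frac{(\det A_B)^2\prod_{k\in B}d_k^2}{\det G},$$
where $B$ ranges over bases. The weights $\pi_B$ of all bases sum to $1$, so $|Q_{ij}|\le\kappa d_j/d_i$. The rest follows from $Q_{ij}=Q_{ji}=-P_{ij}$. $\square$

**Lemma 4.3.** *For $(x,s)\in\mathcal N(t)$ and every $i$,*
$$|w_i|\le\frac\rho{3n}\,e^{\ell-\operatorname{dist}(\log x_i,\mathcal X)},\qquad|u_i|\le\frac\rho{3n}\,e^{\ell-\operatorname{dist}(\log s_i,\mathcal S)}.$$

*Proof:* The vector $v-vx^*/x=D^{-1}(x-x^*)/\sqrt\mu$ lies in the null space of $AD$. Hence $w=Q(vx^*/x)$. We have $d=x/(\sqrt\mu\,v)$ and $v_{\max}^2/v_{\min}\le2$, so Lemma 4.2 gives
$$|w_i|\le2\kappa\sum_{j:\,x_j^*>0}\min\Big\{\frac{x_ix_j^*}{x_j^2},\ \frac{x_j^*}{x_i}\Big\}.$$
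By Lemma 4.1, $x_j^*/x_j^2\le9n^2/x_j^*$. So the $j$th term is at most $9n^2e^{-|\log x_i-\log x_j^*|}$, and
$$|w_i|\le18n^3\kappa\,e^{-\operatorname{dist}(\log x_i,\mathcal X)}.$$
Since $\rho e^\ell/(3n)=20n^3\kappa$, the first inequality follows. The second is proved in the same way from $u=P(vs^*/s)$ and $d=\sqrt\mu\,v/s$. $\square$

If $\mathcal X$ or $\mathcal S$ is empty, then Lemma 4.3 gives $\sigma=0$ at every point, and the results below are immediate. We therefore assume $\mathcal T\ne\emptyset$. Define
$$\delta_i:=\max\{\operatorname{dist}(\log x_i,\mathcal X),\ \operatorname{dist}(\log s_i,\mathcal S)\},\qquad g(t):=\operatorname{dist}(t,\mathcal T).$$
We call the index $i$ *active* at $(x,s)$ if $\delta_i\le\ell$. We call $t$ *far* if $g(t)\ge6\ell$, and *near* otherwise.

**Lemma 4.4.** *Let $(x,s)\in\mathcal N(t)$.*

(i) *If $k$ indices are active, then $\sigma\le k+1$.*

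(ii) *If $t$ is far, then $\delta_i\ge\ell+g(t)/4$ for all $i$, and $\sigma\le\rho e^{-g(t)/4}$.*

*Proof:* Since $u^Tw=0$, we have $\sigma\le\|uw\|_1=2\sum_i\max\{u_iw_i,0\}$. If $u_iw_i>0$, then both factors lie in $(0,v_i)$. In that case $u_iw_i\le v_i^2/4$ and $u_iw_i\le v_i\min\{u_i,w_i\}$. Lemma 4.3 now yields
$$\sigma\le\sum_i\min\Big\{1,\ \frac\rho n\,e^{\ell-\delta_i}\Big\},\tag{4.1}$$
which proves (i).

Since $|\log x_i+\log s_i+t|\le1$, we have $g(t)\le2\delta_i+1$. For far $t$ this gives $\delta_i\ge\ell+g(t)/4$, and (ii) follows from (4.1). $\square$

A *window* is an interval $[r\ell,(r+1)\ell)$ with $r\in\mathbb Z$. At most $13M$ windows contain a near point.

**Lemma 4.5.** *Let $J\subseteq\mathbb R$, and let a point of $\mathcal N(t)$ be given for each $t\in J$. Let $k_r$ be the number of indices that are active at one or more of the given points with $t$ in the $r$th window. Then $\sum_rk_r\le10n^2$. Consequently, for any set of $W\le13M$ windows,*
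$$\sum_r\sqrt{k_r+1}\le n\sqrt{14W},\tag{4.2}$$
*where the sum runs over these windows.*

*Proof:* Fix $i$. Suppose that $i$ is active at points $(x^1,s^1),\dots,(x^R,s^R)$ whose parameters satisfy $t_{k+1}-t_k>9\ell$. We show that $R\le n$.

Consider the nonincreasing sequences
$$\xi_k:=\min_{j\le k}\log x_i^j,\qquad\xi_k':=\min_{j\le k}\log s_i^j.$$
By Lemma 4.1, $\log x_i^k-\ell\le\xi_k\le\log x_i^k$, and likewise for $\xi'_k$. Since $i$ is active, there are $a_k\in\mathcal X$ and $a_k'\in\mathcal S$ with
$$a_k-2\ell\le\xi_k\le a_k+\ell,\qquad a_k'-2\ell\le\xi_k'\le a_k'+\ell.$$
Moreover, $-t_k-2\ell-1\le\xi_k+\xi_k'\le-t_k+1$. So from $k$ to $k+1$ the sum $\xi+\xi'$ falls by more than $7\ell-2>6\ell$, and one of the two sequences falls by more than $3\ell$.

If $\xi$ does, then $\xi_j<a_k-2\ell$ for all $j>k$, and hence $a_j\ne a_k$ for all $j>k$. The same holds for $\xi'$ and $a_k'$. Thus each of the $R-1$ transitions uses up an element of $\mathcal X$ or of $\mathcal S$, and $a_R$ is not used up. This gives $R\le|\mathcal X|+|\mathcal S|\le n$.

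Points in distinct windows whose numbers agree modulo $10$ are more than $9\ell$ apart. So each index is active in at most $10n$ windows, and $\sum_rk_r\le10n^2$. Since $13M\le4n^2$, (4.2) follows from the Cauchy–Schwarz inequality. $\square$

The next lemma converts these estimates into progress of the algorithm.

**Lemma 4.6.** *Suppose that an outer iteration other than the last starts at $t$, with $k$ active indices, and increases $t$ by $\Delta$. Then*

(i) $\Delta\ge1/\big(20\sqrt{\beta\min\{n,k+1\}}\big)$;

(ii) $\Delta\ge g(t)/4$ *if $t$ is far.*

*Proof:* If $\theta=1-\epsilon/(2n\mu)$, then the iteration is the last one. Otherwise $\theta^2\sigma=\rho(1-\theta)$, which says that $2\sinh(\Delta/2)=\sqrt{\rho/\sigma}$. Hence
$$\Delta\ge\min\{1,\tfrac12\sqrt{\rho/\sigma}\}\qquad\text{and}\qquad\Delta\ge\log(\rho/\sigma).$$
Now use $\sigma\le\|v\|^2/2\le n$ and Lemma 4.4. $\square$

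**Theorem 4.7.** *Let $p\ge e$, $q\ge1$ and $0<\epsilon\le1$, and let a strictly feasible point with $\Psi(v)\le\tau$ at $\mu=1$ be given. The adaptive algorithm reaches $n\mu<\epsilon$ and $\Psi(v)\le\tau$ after*
$$O\Big(\sqrt\beta\,\min\big\{\sqrt n\,T,\ n\sqrt{\ell T},\ n\sqrt M\,\ell\big\}+M\log\big(1+\tfrac T{M\ell}\big)\Big)$$
*inner iterations.*

*Proof:* By Lemma 3.4 it suffices to count the outer iterations other than the last. Each starts at a point of $\mathcal N(t)$ with $t\in[0,T]$. By Lemma 4.6 (i), there are $O(\sqrt{\beta n}\,T)$ of them. For the other two bounds we count near and far starting values separately.

*Near values.* They lie in $W\le\min\{13M,\ 1+T/\ell\}$ windows. By Lemma 4.6 (i), the $r$th window contains at most $1+20\ell\sqrt{\beta(k_r+1)}$ of them. By (4.2), their total number is
$$O\big(\sqrt\beta\,\ell\,n\sqrt W\big).\tag{4.3}$$

*Far values.* Split the real line into at most $2M$ intervals, on each of which $g$ has constant slope $1$ or $-1$. Consider one such interval. Suppose that it meets $[0,T]$ in a set of length $L$ and contains $R$ far starting values.

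By Lemma 4.6 (ii), from one of these values to the next, $g$ is multiplied by at least $\frac54$ if the slope is $1$, and by at most $\frac34$ if the slope is $-1$. The corresponding values of $g$ are at least $6\ell$ and differ by at most $L$. Hence
$$R\le1+5\log(1+L/\ell).$$
The lengths $L$ sum to $T$. By concavity, the number of far values is at most $2M+10M\log(1+T/(2M\ell))$.

This number is also at most $1+T/\ell$, because $\Delta\ge\ell$ at a far value. Use the latter bound if $T\le M\ell$, and the former otherwise. In both cases the number of far values is $O(1+M\log(1+T/(M\ell)))$.

Taking $W\le13M$ in (4.3) gives the third term of the minimum. If $T\ge\ell$, taking $W\le2T/\ell$ gives the second. If $T<\ell$, the second term exceeds the first, for which the bound is already proved. $\square$

**Remark 4.8.** Since $M\log(1+T/(M\ell))\le T$, the bound is always $O(\sqrt{q\log p}\,\sqrt n\log\frac n\epsilon)$. This already improves the factor $q^{3/2}(\log p)^3$ in the small-update bound of [5]. For fixed $p$ and $q$ and totally unimodular $A$, the bound is $O(n^2\log n+n^2\log(1+\log\frac n\epsilon))$, whatever $b$ and $c$ are.

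The same lemmas bound the curvature integral of the whole central path. A dot denotes the derivative with respect to $\mu$.

**Corollary 4.9.** *If (1.1) and (1.2) are strictly feasible, then*
$$\int_0^\infty\|\mu\,\dot x(\mu)\dot s(\mu)\|^{1/2}\,\frac{d\mu}\mu=O\big(n\sqrt M\log(n\kappa^*)\big).$$

*Proof:* Take $\beta=1$. At the $\mu$-center we have $v=\mathbf e$, and differentiating the equations of the center gives
$$\mu\dot x/x=u,\qquad\mu\dot s/s=w.\tag{4.4}$$
So the integral equals $\int_{\mathbb R}\sqrt\sigma\,dt$. By Lemma 4.4 (i) and (4.2), the near values contribute $O(\ell n\sqrt M)$. By Lemma 4.4 (ii), the far values contribute at most $\int_{\mathbb R}e^{-g(t)/8}dt\le16M$. $\square$

Finally, we remove the dependence on $\epsilon$ by adding the trust-region step of [9], which is also studied in [7]. At the start of an outer iteration, put $N:=\{i:u_i\ge w_i\}$ and let $B$ be its complement. Solve
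$$\begin{aligned}&\min\{\|\hat x_N/x_N\|:\ A\hat x=b,\ \|\hat x_B/x_B-\mathbf e\|\le\rho/2\},\\&\min\{\|\hat s_B/s_B\|:\ A^T\hat y+\hat s=c,\ \|\hat s_N/s_N-\mathbf e\|\le\rho/2\},\end{aligned}\tag{4.5}$$
and let $\omega$ be the larger of the two optimal values. The *modified algorithm* has no accuracy parameter and proceeds as follows.

1. If $\omega=0$, it stops. Then $(\hat x,\hat y,\hat s)$ is feasible and complementary, hence optimal. This case occurs whenever $\sigma=0$, as $\hat x=xw/v$ and $\hat s=su/v$ show.
2. Otherwise it computes $\theta\in(0,1)$ from $\theta^2\sigma=\rho(1-\theta)$ and puts $\hat\lambda:=2\omega/\rho$. If $\hat\lambda\ge1-\theta$, it performs the outer iteration as before.
3. If $\hat\lambda<1-\theta$, it replaces the barrier update and the first inner iteration by
$$\mu:=\hat\lambda\mu,\qquad(x,y,s):=\hat\lambda(x,y,s)+(1-\hat\lambda)(\hat x,\hat y,\hat s).$$

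**Theorem 4.10.** *From a starting point as in Theorem 4.7, the modified algorithm finds an exact optimal solution of (1.1) and (1.2) in $O(\sqrt\beta\,n\sqrt M\log(\beta n\kappa^*))$ outer iterations. Each consists of computing (2.2), solving the two subproblems (4.5), and taking at most two steps along (2.1).*

*Proof:* In case 3, the new pair is
$$(x_B,\hat\lambda x_N)(\mathbf e+f),\qquad(\hat\lambda s_B,s_N)(\mathbf e+f'),$$
where $\|f\|,\|f'\|\le\rho/\sqrt2$. So it is positive, and
$$\|z_+\|\le(1+\rho/4)(1+\rho/\sqrt2)^2-1\le2\rho.$$
As in Lemma 3.4, at most one further step restores $\Psi(v)\le\tau$.

In cases 2 and 3, $\mu$ is multiplied by $\min\{\hat\lambda,1-\theta\}$. Hence Lemma 4.6 remains valid, and by (4.3) there are $O(\sqrt\beta\,\ell n\sqrt M)$ near starting values. The far set has at most $M+1$ components. It remains to show that each component contains at most two starting values.

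Let $(x,s)$ start an outer iteration at $t$, and suppose that $[t,t']$ consists of far values. Write $(\bar x,\bar s)$ and $(\bar x',\bar s')$ for the centers at $t$ and $t'$.

*The iterate is close to the center.* The vectors $f:=x/\bar x-\mathbf e$ and $f':=s/\bar s-\mathbf e$ are orthogonal, and $(\mathbf e+f)(\mathbf e+f')=\mathbf e+z$. If $f_if_i'>0$, then $|f_i|,|f_i'|\le|z_i|$. Therefore $\|ff'\|_1\le2\|z\|^2$, and $\|f\|,\|f'\|\le\|f+f'\|\le\|z\|+2\|z\|^2$. It follows that
$$\|\log(x/\bar x)\|\le0.26\rho,\qquad\|\log(s/\bar s)\|\le0.26\rho.\tag{4.6}$$

*The partition is constant along the path.* On the central path over $[t,t']$, Lemmas 4.3 and 4.4 (ii) give
$$\min\{|u_i|,|w_i|\}\le\frac\rho{3n}\,e^{-g/4}.$$
Since $u_i+w_i=1$ there, continuity shows that the same one of the two is the small one throughout.

At the iterate, one of the two distances defining $\delta_i$ is at least $\ell+g(t)/4$. By (4.6), the same distance is at least $\ell$ at $(\bar x,\bar s)$. So, by Lemma 4.3, the same one of $|u_i|$ and $|w_i|$ is at most $\rho/(3n)$ at both points. Thus along the path the small one is $u_i$ for $i\in B$ and $w_i$ for $i\in N$.

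*The center at $t'$ is feasible for (4.5).* By (4.4), the derivative of $\log x_i$ with respect to $t$ along the path is $-u_i=w_i-1$. The interval $[t,t']$ contains no point of $\mathcal T$, so the integral of $e^{-g/4}$ over it is at most $8e^{-3\ell/2}\le0.1$. Together with (4.6), this gives
$$\|\bar x_B'/x_B-\mathbf e\|\le\rho/2,\qquad\|\bar x_N'/x_N\|\le2\sqrt n\,e^{t-t'}.$$
The same bounds hold for $\bar s'$, with $B$ and $N$ exchanged. Hence $\omega\le2\sqrt n\,e^{t-t'}$, and so $\hat\lambda\le e^{\ell+t-t'}$.

If the component of $t$ is unbounded above, letting $t'\to\infty$ gives $\omega=0$, and the algorithm stops. Otherwise take $t'$ to be its right endpoint. The next starting value, if there is one, is then at least $t'-\ell$. If it still lies in the component, Lemma 4.6 (ii) shows that the following one exceeds $t'$. $\square$

## 5. Concluding remarks

With an adaptive barrier update, the kernel function of [5] gives a method that retains the bound $O(\sqrt n\log\frac n\epsilon)$ for fixed $p$ and $q$, and whose dependence on $\epsilon$ is doubly logarithmic at high accuracy. The term that depends on the matrix is $O(n^2\log(n\kappa^*))$. With trust-region steps, this term alone bounds the number of iterations to an exact solution.

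The analysis assumes a starting point close to the central path, as does [5]. If such a point is obtained by embedding the problem, then $\kappa^*$ refers to the matrix of the embedded problem. We make no claim for a fixed update parameter $\theta$, and we do not know whether the exponent $2$ can be lowered.
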